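```latex
\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\algname}{CenterProx}
\newcommand{\Center}{\textsc{Center}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\slope}{\mathrm{slope}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
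\newcommand{\lin}[1]{\left\langle #1\right\rangle}

\title{Differentially Private Non-Convex Optimization Beyond the Noisy Gradient Rate:
A R\'enyi-Center Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DiceSGD algorithm of Zhang, Bu, Wu and Hong comes with a bound of order $\sqrt d/N$ on the squared gradient norm, for $N$ samples in dimension $d$ and fixed privacy parameters. It requires smoothness of the average loss only. For convex losses the optimal rate is $d/N^2$, the square of this bound. We show that the gap between the two is controlled by how much non-convexity the loss has. Our algorithm, \algname, is differentially private on all datasets, starts from an arbitrary threshold, and needs no bound on the gradient. Up to logarithmic factors it always meets the DiceSGD bound when its threshold does not exceed the gradient deviation. It also attains $\tO(H(d+H)/N^2)$ whenever the gradient is nearly monotone on each of $e^H$ pieces. The pieces may depend on the data and are unknown to the algorithm. In particular, if the loss can be convexified by a quadratic of rank $r\ge1$, the rate is $\tO(dr/N^2)$, which is optimal up to logarithmic factors for constant $r$. If the quadratic has bounded trace and a minimizer lies at bounded distance, the rate is $\tO((\sqrt d/N)^{4/3})$. The main tool is a mechanism that samples from the R\'enyi center of a weighted family of Gaussians. The results concern sample complexity, and the algorithm does not run in polynomial time.
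\end{abstract}

\section{Introduction}\label{sec:intro}
\noindent{\bf Background.}
Most differentially private (DP) training follows \citet{abadi2016}: clip the per-sample gradients, average them, and add Gaussian noise. A threshold that is too small moves the fixed points of this iteration, and the resulting error does not vanish with more data \citep{chen2020,koloskova2023}. \citet{zhang2024} proposed DiceSGD, which feeds the clipping error back into later updates. Suppose that the average loss $f$ is $L$-smooth with initial gap $\Delta$, that $\nabla f$ is bounded, and that the per-sample gradients stay within $\sigma$ of $\nabla f$. With the best choice of thresholds, their guarantee has the form
\begin{equation}\label{eq:old}
\norm{\nabla f(x)}^2=\tO\left(\frac{\sigma\sqrt{L\Delta d}}{N\epsilon}\right).
\end{equation}
This is the rate of noisy gradient descent \citep{wang2017}. Later error-feedback methods \citep{islamov2025,shulgin2025} allow unbounded heterogeneity in the federated setting. They assume that every local loss is smooth, and they do not improve the exponent.

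Faster rates are known when \emph{each} per-sample loss is Lipschitz and smooth. For fixed privacy parameters, variance reduction gives $(\sqrt d/N)^{4/3}$ \citep{arora2023,tran2022}. A warm start by the exponential mechanism on a bounded domain gives $d^{4/3}/N^2$, in exponential time \citep{lowy2024}. The optimal rate $d/N^2$ is known for convex losses \citep{arora2023}. \citet{lowy2024} extend it to quasar-convex and Kurdyka--{\L}ojasiewicz losses, whose stationary points are all global minima. Another line of work replaces $d$ by the trace of a matrix that dominates the \emph{whole} Hessian \citep{ma2022,dpzero2024}. This does not help when the convex part of the loss is curved in all directions.

\noindent{\bf Challenges.}
Consider a loss that is convex except in a few directions. These directions depend on the data, and the loss may have many local minima. To our knowledge, in the setting of \eqref{eq:old} no better bound is known for such a loss than for the worst non-convex one.

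The three standard approaches fail for different reasons. Noisy gradient methods pay for a $d$-dimensional release at every step. Output perturbation pays only once, but it needs a stable minimizer, and one sample can move a non-convex minimizer to a distant well. The exponential mechanism \citep{mcsherry2007} copes with competing wells, but it pays for the volume of $\R^d$. Applied to the gradient norm, it gives $d^2/N^2$, which is vacuous for $d\ge N$. We need a mechanism that pays like the exponential mechanism for the choice of a well, and like the Gaussian mechanism for its location. No public list of the wells is available, and the wells of two neighboring datasets need not correspond to each other.

\noindent{\bf Our Contributions.}
We construct such a mechanism and use it inside a proximal method.
\begin{itemize}[leftmargin=*,nosep]
\item We introduce the R\'enyi-center mechanism. It privately locates a low-score point when the low-score set is covered by a few small sets, wherever these lie in $\R^d$.
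\item We prove that \algname{} attains the smaller of \eqref{eq:old} and a new bound that decays as $N^{-2}$ for piecewise convex losses (Theorem~\ref{thm:utility}). It uses no bound on $\nabla f$. It is not given $\sigma$ or any information about the pieces.
\item We prove $(\epsilon,\delta)$-DP with no assumption on the losses beyond differentiability (Theorem~\ref{thm:dp}).
\item We derive rates in terms of the spectrum of any matrix that convexifies the loss (Corollary~\ref{cor:spectrum}). Rank $r$ gives $dr/N^2$. For small $r$ this is also better than the rates above that assume per-sample smoothness.
\end{itemize}
The improvement has three limits. First, for $d\ge N$ it depends on the instance: we do not improve the exponent of \eqref{eq:old} for the worst smooth loss. Second, the algorithm inspects the losses globally and is not efficient. Third, the new bound scales as $\epsilon^{-3}$, whereas the convex lower bound scales as $\epsilon^{-2}$.

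\section{Preliminaries}\label{sec:prelim}
\subsection{Notations and assumptions}
\paragraph{Problem formulation}
A dataset $\cD=(\xi_1,\dots,\xi_N)$ defines differentiable losses $f_i=f(\cdot\,;\xi_i)$ on $\R^d$. Starting from a public point $x^0$, we look for an approximate stationary point of
\[
f(x)=\frac1N\sum_{i=1}^N f_i(x).
\]
Norms are Euclidean, and $B(x,r)$ is a closed ball. The Laplace distribution with scale $t$ is $\Lap(t)$. Two datasets are \emph{neighbors} if one is obtained from the other by replacing one sample. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$.

\begin{definition}[$(\epsilon,\delta)$-DP; see \citealp{dworkroth2014}]
An algorithm $\cM$ is $(\epsilon,\delta)$-DP if $\Pr[\cM(\cD)\in E]\le e^\epsilon\Pr[\cM(\cD')\in E]+\delta$ for all neighbors $\cD,\cD'$ and all events $E$.
\end{definition}

The \emph{sensitivity} of a statistic is its largest change between neighbors. We use the following standard facts \citep{dworkroth2014,bun2016}.
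\begin{enumerate}[label=(F\arabic*),leftmargin=*,nosep]
\item Under adaptive composition, the parameters $\epsilon$ and $\delta$ add.
\item Adding $\Lap(\eta/\epsilon)$ to a scalar of sensitivity $\eta$ is $(\epsilon,0)$-DP.
\item Add $\cN(0,\varsigma^2I)$ to each of $T$ adaptively chosen vectors of sensitivity $\eta$, and let $\rho=T\eta^2/(2\varsigma^2)$. The result is $(\rho+2\sqrt{\rho\kappa},e^{-\kappa})$-DP for every $\kappa>0$.
\item If $g\sim\cN(0,I_d)$, then $\Pr[\norm g>\sqrt d+\sqrt{2t}]\le e^{-t}$ (Gaussian concentration).
\end{enumerate}

\subsection{DiceSGD algorithm}
DiceSGD clips per-sample gradients at $C_1$ and the accumulated error at $C_2$. With batch size $B$, Theorems 3.6 and 3.7 of \citet{zhang2024} require $3C_1+\sigma/B\le C_2\le C/B$ and $\norm{\nabla f}\le G$. They also require that the mean squared deviation of the per-sample gradients be at most $\sigma^2/N$, which implies that each deviation is at most $\sigma$. With $L$, $\Delta$ and $d$ made explicit, the bound stated in their Corollary 3.8 is
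\[
\mathbb E\norm{\nabla f(x)}^2=\cO\left(\frac{\sqrt{\tilde G L\Delta d\log(1/\delta)}}{N\epsilon}\right),
\qquad
\tilde G=C_1^2+2\min\{C,(G+\sigma-C_1)_+\}^2 .
\]
The condition on the thresholds forces $\tilde G\ge\sigma^2/4$. Thus \eqref{eq:old} is the best case of this bound. We use it only for comparison.

\subsection{Exponential mechanism}\label{sec:em}
Let $s$ be a score of sensitivity $\eta$ on a finite set $\cL$. The exponential mechanism returns $x\in\cL$ with probability proportional to $\exp(-\epsilon s(x)/(2\eta))$. It is $(\epsilon,0)$-DP, and with probability at least $1-e^{-\kappa}$,
\begin{equation}\label{eq:em}
s(x)\le\min_{\cL}s+\frac{2\eta}{\epsilon}(\ln|\cL|+\kappa)
\end{equation}
\citep{mcsherry2007,dworkroth2014}. For a net of a ball in $\R^d$, the term $\ln|\cL|$ is at least of order $d$. This is so even if all points of low score lie close together.

\section{Differentially private proximal steps by R\'enyi centers}\label{sec:alg}
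\subsection{Algorithm description}
The inputs are $x^0,\epsilon,\delta$, upper bounds $L$ and $\Delta$ on the smoothness and the initial gap, and an arbitrary initial threshold $C>0$. Set
\begin{equation}\label{eq:params}
\begin{gathered}
m=\left\lceil\log_2\left(2+N\sqrt{L\Delta}/C\right)\right\rceil,\qquad
P=4(m+2)^3,\qquad \epsilon_0=\frac{\epsilon}{P},\qquad \delta_0=\frac{\delta}{2P},\\
\beta=\frac{\epsilon_0}{10},\qquad \kappa=\ln\frac1{\beta\delta_0},\qquad
q=1+\frac\kappa\beta,\qquad b=\frac{4\kappa}{\epsilon_0},\qquad
k_0=\left\lceil\frac{2\kappa}{\beta}\right\rceil .
\end{gathered}
\end{equation}
The notation $\tO$ hides polynomial factors in $m$ and $\kappa$. The algorithm has three components.

\paragraph{A stable objective}
Given a threshold $c$, call two samples \emph{friends} if the difference of their losses is $2c$-Lipschitz. Let $n_i$ be the number of friends of sample $i$, counting itself. Define
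\begin{equation}\label{eq:weights}
\omega_i=\left(\frac{3n_i}N-2\right)_+,\qquad
S(c)=\sum_{i=1}^N\omega_i,\qquad
\tilde f_c=\frac1{S(c)}\sum_{i=1}^N\omega_if_i ,
\end{equation}
with $\tilde f_c=0$ if $S(c)=0$. This is a deterministic form of the FriendlyCore filter \citep{tsfadia2022}, applied to whole loss functions. If $c\ge\sigma$, then $\tilde f_c=f$ exactly. The algorithm doubles $c$ until almost no weight is lost.

\paragraph{The R\'enyi-center mechanism}
Algorithm~\ref{alg:center} attaches a Gaussian to each candidate and weights it by the candidate's score. It then samples from the single distribution that best dominates this weighted family in R\'enyi divergence of order $q$. For equal weights, this distribution is the R\'enyi center of information theory \citep{sibson1969,vanerven2014,nakiboglu2019}.

Two properties make it useful here. First, the optimality condition on one dataset controls all candidates at once. It therefore controls the output on a neighboring dataset, with no need to match up wells. Second, Gaussians of variance $\nu^2$ centered in a set of diameter $w$ are within divergence $qw^2/(2\nu^2)$ of each other, in every dimension. A whole cluster of candidates therefore costs little more than one.

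\begin{algorithm}[t]
\caption{$\Center(\cX,s,k,w)$}\label{alg:center}
\begin{algorithmic}[1]
\STATE {\bf Input:} finite $\cX\subset\R^d$, score $s:\cX\to[0,\infty]$, integer $k\ge k_0$, width $w>0$
\STATE $h=\beta k$, \quad $\nu=w\sqrt{q/h}$, \quad $Z_t=\{x\in\cX:s(x)\le t\}$
\STATE Let $u$ be the largest $t\in\{0,\dots,k\}$ such that $Z_{2k-t}\ne\emptyset$ and $Z_{6k+t}$ can be covered by at most $e^h$ sets of diameter at most $w$. Let $u=-1$ if there is no such $t$.
\STATE {\bf if} $u+\Lap(1/\beta)<k/2$ or $Z_{6k}=\emptyset$ {\bf then return} $\bot$
\STATE Let $a_x=e^{-\beta s(x)}\mathbf 1[s(x)\le6k]$, and let $p_x$ be the density of $\cN(x,\nu^2I)$
\STATE Choose a probability vector $\pi$ on $\cX$ that maximizes $\int W_\pi$, where $W_\pi=\big(\sum_x\pi_x(a_xp_x)^q\big)^{1/q}$
\STATE {\bf return} a sample from the density $W_\pi/\int W_\pi$
\end{algorithmic}
\end{algorithm}

\paragraph{Proximal steps}
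A point near a stationary point may still have a large gradient. We therefore use recursive regularization, which \citet{allenzhu2018} introduced and \citet{arora2023} used for private convex optimization. To run it without convexity, we score a point by its \emph{global slope}
\begin{equation}\label{eq:slope}
\slope_F(x)=\sup_{y\ne x}\frac{(F(x)-F(y))_+}{\norm{x-y}} .
\end{equation}
This is the quantity in the variational principle of \citet{ekeland1974}. It vanishes at global minimizers and is at least $\norm{\nabla F(x)}$. Adding an $\eta$-Lipschitz function to $F$ changes it by at most $\eta$.

Algorithm~\ref{alg:main} tries a geometric grid of parameters. It also runs noisy gradient descent, and it privately selects the best of all the points found.

\begin{algorithm}[t]
\caption{\algname}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} $x^0,\cD,C,L,\Delta,\epsilon,\delta$. If $N<4b+8$, return $x^0$.
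\STATE Release $\hat S_j=S(2^jC)+\Lap(4/\epsilon_0)$ for $j=0,\dots,m$ \label{line:S}
\STATE Take the first $j$ with $\hat S_j\ge N-b$, and return $x^0$ if there is none
\STATE $c=2^jC$, \quad $\tilde f=\tilde f_c$, \quad $\eta=40c/N$, \quad $\cL=\{x^0\}$
\FOR{$k\in\{k_0,2k_0,\dots,2^mk_0\}$}
\STATE $\gamma=8k\eta$, \quad $\theta=6\gamma\sqrt q\,\big(\sqrt{d/(\beta k)}+5\big)$
\FOR{$\lambda_0\in\{2^i\theta^2/\Delta:i=0,\dots,2m+1\}$}
\STATE Let $\Lambda=L+2^{2m+1}\lambda_0$, and let $\cX\subset B(x^0,12\Delta/\theta)$ be a finite $\frac{k\eta}{3\Lambda}$-net of this ball
\FOR{$j=0,\dots,2m$}
\STATE $\lambda_j=2^j\lambda_0$, \quad $\tilde F_j=\tilde f+\sum_{i=0}^j\frac{\lambda_i}2\norm{\,\cdot-x^i}^2$
\STATE $x^{j+1}=\Center\big(\cX,\ \slope_{\tilde F_j}/\eta,\ k,\ 6\gamma/\lambda_j\big)$, with $\bot$ replaced by $x^0$
\ENDFOR
\STATE Add $x^{2m+1}$ to $\cL$
\ENDFOR
\ENDFOR
\FOR{$T\in\{1,2,4,\dots,2^m\}$}
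\STATE From $y^0=x^0$, take $T$ steps $y^{t+1}=y^t-\frac1L\big(\nabla\tilde f(y^t)+\cN(0,16\eta^2T\kappa\epsilon_0^{-2}I)\big)$, and add the iterates to $\cL$
\ENDFOR
\STATE {\bf return} $\hat x\in\cL$, chosen by the exponential mechanism with score $\|\nabla\tilde f\|$ and parameter $\epsilon_0$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}
\paragraph{Assumptions}
The following assumptions are needed only for utility. Each is implied by the assumptions of Theorem 3.6 in \citet{zhang2024}.

\begin{assumption}[Initial gap]\label{as:gap}
$f(x^0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}[Smooth average]\label{as:smooth}
$\nabla f$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded deviation]\label{as:dev}
$\norm{\nabla f_i(x)-\nabla f(x)}\le\sigma$ for all $i$ and $x$.
\end{assumption}

We measure non-convexity by counting pieces on which the gradient is nearly monotone.

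\begin{definition}[Piecewise convexity]\label{def:pieces}
The loss $f$ is \emph{$(H,\ell,\gamma_0)$-piecewise convex} if $B(x^0,12\Delta/\gamma_0)$ can be covered by at most $e^H$ sets such that any two points $x,y$ of the same set satisfy
\begin{equation}\label{eq:pieces}
\lin{\nabla f(x)-\nabla f(y),x-y}\ge-\ell\norm{x-y}^2-\gamma_0\norm{x-y}.
\end{equation}
\end{definition}

The sets need not be convex or connected. The property is preserved when $H$, $\ell$ or $\gamma_0$ increases. It excludes no smooth loss: sets of diameter $\gamma_0/L$ show that it always holds with $\ell=0$ and $H=d\ln(1+48L\Delta/\gamma_0^2)$. For a convex loss, one piece is enough.

Write $\bs=\max\{C,\sigma\}$. Let $R$ be the distance from $x^0$ to the nearest minimizer of $f$. If there is no minimizer, expressions involving $R$ are read as $+\infty$.

\begin{theorem}\label{thm:utility}
Let Assumptions~\ref{as:gap}--\ref{as:dev} hold, and let $C>0$ be arbitrary. Suppose that $N\ge4b+8=\tO(1/\epsilon)$ and $N\epsilon\ge\bs/\sqrt{L\Delta}$. Let $H\ge1$ and $\ell\ge0$ be any numbers for which $f$ is $(H,\ell,\bs H/N)$-piecewise convex. Then, with probability at least $1-\delta$, the output of \algname{} satisfies
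\begin{equation}\label{eq:main}
\norm{\nabla f(\hat x)}^2=\tO\left(\min\left\{
\frac{\bs\sqrt{L\Delta d}}{N\epsilon},\quad
\frac{\bs^2H(d+H)}{N^2\epsilon^3}+\min\{\ell\Delta,\ell^2R^2\}
\right\}\right).
\end{equation}
\end{theorem}

\noindent{\bf Proof sketch of Theorem~\ref{thm:utility}:}
\begin{enumerate}[leftmargin=*]
\item The selected objective $\tilde f$ has gradient sensitivity $\eta=\cO(\bs/N)$. Its gradient is within $\tO(\sigma/(N\epsilon))$ of $\nabla f$ everywhere.
\item Add a quadratic of curvature $\lambda\ge2\ell$. Within one piece, the points of slope at most $\gamma$ then form a set of diameter $\cO(\gamma/\lambda)$.
\item Choosing among $e^H$ such sets requires $\gamma\approx\eta H/\epsilon$. The R\'enyi center hides the position inside the chosen set with noise of norm about $(\gamma/\lambda)\sqrt{(d+H)/(H\epsilon)}=\theta/\lambda$.
\item The bound on the global slope keeps consecutive proximal solutions close. After logarithmically many doublings of $\lambda$, the gradient norm is $\tO(\theta)$ plus the bias of the first regularizer.
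\end{enumerate}
The full proof is in Appendix~\ref{app:utility}. Every $C\le\sigma$ gives the same bound up to logarithms. The algorithm is not told $\sigma$, $H$, $\ell$ or $R$. Table~\ref{tab:compare} compares the resulting rates with earlier ones.

\begin{table}[t]
\centering
\caption{Squared gradient norm for fixed $\epsilon$ and fixed problem constants, without logarithms. The matrix $A\succeq0$ makes $f(x)+\frac12x^\top Ax$ convex, and it is unknown to the algorithm.}\label{tab:compare}
\small
\begin{tabular}{l|cccc}
\hline
Algorithm & Rate & Smoothness of & Other conditions & Efficient\\
\hline
DiceSGD \citep{zhang2024} & $\sqrt d/N$ & $f$ & bounded gradient & yes\\
\citet{arora2023}; \citet{tran2022} & $(\sqrt d/N)^{4/3}$ & each $f_i$ & Lipschitz & yes\\
\citet{lowy2024} & $d^{4/3}/N^2$ & each $f_i$ & Lipschitz, bounded $R$ & no\\
\citet{arora2023} & $d/N^2$ & each $f_i$ & Lipschitz, convex & yes\\
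\hline
{\bf\algname} & $\min\{\sqrt d/N,\,d^2/N^2\}$ & $f$ & none & no\\
{\bf\algname} & $(\sqrt d/N)^{4/3}$ & $f$ & bounded $\operatorname{tr}A$ and $R$ & no\\
{\bf\algname} & $dr/N^2$ & $f$ & $\operatorname{rank}A\le r$ & no\\
\hline
\end{tabular}
\end{table}

\paragraph{Privacy guarantee}
The privacy of \algname{} does not depend on the assumptions, on the pieces, or on whether the inputs $L$ and $\Delta$ are correct.

\begin{theorem}\label{thm:dp}
For all $C,L,\Delta>0$, \algname{} is $(\epsilon,\delta)$-DP over all datasets of differentiable losses.
\end{theorem}

The proof is in Appendix~\ref{app:dp}. We next express the trade-off through a convexifying quadratic.

\begin{corollary}\label{cor:spectrum}
Let the assumptions of Theorem~\ref{thm:utility} on the losses and on $N$ hold. Let $A\succeq0$ be any matrix, possibly depending on $\cD$, such that $f(x)+\frac12x^\top Ax$ is convex. Let $\ell_1\ge\dots\ge\ell_d$ be its eigenvalues, and put $\ell_{d+1}=0$ and $\varphi=\bs\sqrt d/(N\epsilon^{3/2})$. For each $r\in\{0,\dots,d\}$, with probability at least $1-\delta$,
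\begin{equation}\label{eq:spectrum}
\norm{\nabla f(\hat x)}^2=\tO\left((r+1)\varphi^2+\min\{\ell_{r+1}\Delta,\ \ell_{r+1}^2R^2\}\right).
\end{equation}
Consequently, for each $p>0$ and $\norm A_p=(\sum_j\ell_j^p)^{1/p}$, with the same probability,
\begin{equation}\label{eq:schatten}
\norm{\nabla f(\hat x)}^2=\tO\left(\varphi^2+\min\left\{
(\norm A_p\Delta)^{\frac p{p+1}}\varphi^{\frac2{p+1}},\
(\norm A_pR)^{\frac{2p}{p+2}}\varphi^{\frac4{p+2}}\right\}\right).
\end{equation}
Here $\tO$ also hides powers of $\ln(2+\ell_1/L)$.
\end{corollary}

For fixed $\epsilon$, the bound \eqref{eq:old} is linear in $\varphi$. The exponent in \eqref{eq:schatten} is larger for every $p<1$, and for every $p<2$ when $R$ is bounded.

For constant rank and constant $\epsilon$, the rate cannot be improved beyond logarithmic factors. Indeed, let $2^{-\Omega(N)}\le\delta\le N^{-1-\Omega(1)}$. \citet{arora2023} show that every $(\epsilon,\delta)$-DP algorithm has gradient norm $\Omega(G\min\{1,\sqrt{d\log(1/\delta)}/(N\epsilon)\})$ on some dataset of convex, smooth, $G$-Lipschitz losses. Such a dataset has $A=0$ and $\sigma\le2G$.

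\section{Examples}\label{sec:examples}
We report no experiments, since the algorithm is not efficient. Instead we give two families of losses to which the new bounds apply. In both, Assumptions~\ref{as:gap}--\ref{as:dev} are in force.

\noindent{\bf Convex losses with non-convex ridge terms.}
Let $f_i(x)=g_i(x)+\psi_i(\lin{v_i,x})$. Suppose that the average of the $g_i$ is convex, that $\psi_i''\ge-1$, and that $\norm{v_i}\le1$. Then $A=\frac1N\sum_iv_iv_i^\top$ convexifies $f$ and has trace at most one. This matrix is itself private. Corollary~\ref{cor:spectrum} gives $\tO(\varphi^2+R^{2/3}\varphi^{4/3})$, with no bound on the smoothness of the individual $g_i$. If the features span a subspace of dimension $r\ge1$, it gives $\tO(r\varphi^2)$.

\noindent{\bf Non-convex functions of a few convex statistics.}
Let $f=g_0+\psi(g_1,\dots,g_r)$, where all $g_j$ are convex and differentiable. Suppose that $g_1,\dots,g_r$ are $G$-Lipschitz and that $0\le\partial_j\psi\le1$. Here the directions of negative curvature may change with $x$. Put $\vartheta(x)=\nabla\psi(g_1(x),\dots,g_r(x))\in[0,1]^r$. Then
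\[
\nabla f(x)-\nabla f(y)=\nabla g_0(x)-\nabla g_0(y)
+\sum_{j=1}^r\vartheta_j(x)\big(\nabla g_j(x)-\nabla g_j(y)\big)
+\sum_{j=1}^r\big(\vartheta_j(x)-\vartheta_j(y)\big)\nabla g_j(y).
\]
Only the last sum can have a negative inner product with $x-y$. Divide $[0,1]^r$ into cubes of side at most $\gamma_0/(rG)$, and take their preimages under $\vartheta$ as the pieces. Then \eqref{eq:pieces} holds with $\ell=0$ and $H=r\ln(1+rG/\gamma_0)$. For $1\le r\le d$, Theorem~\ref{thm:utility} gives $r\varphi^2$ up to logarithmic factors, which now include $\ln(2+rGN/\bs)$.

\section{Conclusion}
When only the average loss is smooth, the noisy gradient rate can be improved all the way to the convex rate, depending on the number of convex pieces of the loss. The pieces need not be known or shared by neighboring datasets. We leave open whether the factor $dr$ is necessary for growing $r$, whether $\epsilon^{-3}$ can be replaced by $\epsilon^{-2}$, and how much of the gain is available in polynomial time.

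\appendix
\section{Proof of results in Section~\ref{sec:alg}}
Both theorems rest on the next two lemmas, which are proved in Appendix~\ref{app:lemmas}. By \eqref{eq:params}, we have $q\ge2$, $e^{-\kappa}=\beta\delta_0\le\delta_0/10$, and $2^mC\ge N\sqrt{L\Delta}$.

\begin{lemma}\label{le:filter}
Let $N\ge3$ and $c>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item $S(c)$ has sensitivity at most $4$.
\item If two neighbors both have $S(c)\ge N/2$, then the difference of their functions $\tilde f_c$ is $(40c/N)$-Lipschitz.
\item Let Assumption~\ref{as:dev} hold. If $c\ge\sigma$, then $S(c)=N$. If $S(c)>0$, then $\tilde f_c-f$ is Lipschitz with constant $\sigma(N-S(c))/S(c)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:center}
Fix $\cX$, $k\ge k_0$ and $w$. Let $h=\beta k$, and write $\Center(s)$ for the output of Algorithm~\ref{alg:center}.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
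\item Suppose that $s\le s'+1$ and $s'\le s+1$ pointwise. Then, for every event $E$,
\[
\Pr[\Center(s)\in E]\le e^{\epsilon_0}\Pr[\Center(s')\in E]+\delta_0 .
\]
\item Suppose that $Z_k\ne\emptyset$ and that $Z_{7k}$ is covered by at most $e^h$ sets of diameter at most $w$. Then, with probability at least $1-\delta_0$, the output is a point within distance $w\sqrt q\,(\sqrt{d/h}+5)$ of $Z_{6k}$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:utility}}\label{app:utility}
We may assume $\ell\le L$, since smoothness gives \eqref{eq:pieces} with $\ell=L$. Assumptions~\ref{as:gap} and~\ref{as:smooth} also give $\norm{\nabla f(x^0)}^2\le2L\Delta$.

\medskip\noindent{\bf Step I: the threshold.}
Except with probability $(m+1)e^{-\kappa}$, all Laplace variables in line~\ref{line:S} have magnitude at most $b$. Work on this event. We have $2^mC\ge N\sqrt{L\Delta}\ge\sigma$. By Lemma~\ref{le:filter}(c), the first $j$ with $2^jC\ge\sigma$ passes the test. Hence a threshold $c\le2\bs$ is selected, and $S(c)\ge N-2b\ge N/2$. Therefore
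\begin{equation}\label{eq:eta}
\frac CN\le\eta\le\frac{80\bs}N,
\qquad\text{and $\tilde f-f$ is $\zeta$-Lipschitz, where }
\zeta=\frac{4b\sigma}N\le\frac{2\kappa\sigma}{N\beta}.
\end{equation}

\medskip\noindent{\bf Step II: the parameters.}
Let $\gamma^\star=2000\,\bs(H+\kappa)/(N\beta)$. Since $k_0\le3\kappa/\beta$, the smallest value of $\gamma=8k\eta$ that the algorithm tries is at most $\gamma^\star$. The largest is at least $2^m\eta\ge\sqrt{L\Delta}$.

Suppose first that $\gamma^\star$ exceeds the largest value. Then $\norm{\nabla f(x^0)}^2\le2(\gamma^\star)^2$. So $x^0\in\cL$ already meets the second bound in \eqref{eq:main}, and we go to Step V.

Otherwise, fix the $k$ with $\gamma^\star\le\gamma<2\gamma^\star$. By \eqref{eq:eta},
\begin{equation}\label{eq:k}
\beta k\ge H,\qquad \zeta\le\frac{k\eta}2,\qquad \frac{\bs H}N\le\gamma\le\theta .
\end{equation}
Using $\gamma/k=8\eta$, we also have
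\begin{equation}\label{eq:theta}
\theta^2=\cO\left(q\gamma\left(\frac{\eta d}\beta+\gamma\right)\right)
=\tO\left(\frac{\bs^2H(d+H)}{N^2\epsilon^3}\right).
\end{equation}
Because $\theta\ge C/N$, we have $2^{2m}\theta^2/\Delta\ge L$. So the grid for $\lambda_0$ contains a value of at least $2\ell$. Fix the smallest such value. Then
\begin{equation}\label{eq:lambda}
\max\{\theta^2/\Delta,2\ell\}\le\lambda_0\le\max\{\theta^2/\Delta,4\ell\},
\qquad \lambda_{2m}\ge L .
\end{equation}

\medskip\noindent{\bf Step III: the proximal steps.}
Consider the run with these values of $k$ and $\lambda_0$. Define
\[
F_j=f+\sum_{i=0}^j\frac{\lambda_i}2\norm{\,\cdot-x^i}^2,
\qquad
Y_j=\{z\in\R^d:\slope_{F_j}(z)\le\gamma\}.
\]
The slopes of $F_j$ and $\tilde F_j$ differ by at most $\zeta$. We show by induction on $j$, with failure probability $\delta_0$ per step, that there is a point
\begin{equation}\label{eq:ind}
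z^j\in Y_j\quad\text{with}\quad\norm{x^{j+1}-z^j}\le\theta/\lambda_j .
\end{equation}
Assume that \eqref{eq:ind} holds at all indices below $j$.

\emph{Location of $Y_j$.}
Let $z\in Y_0$ and $t=\norm{z-x^0}$. Taking $y=x^0$ in \eqref{eq:slope} gives $\frac{\lambda_0}2t^2\le\Delta+\gamma t$. Taking for $y$ the nearest minimizer of $f$, if there is one, gives $\frac{\lambda_0}2(t^2-R^2)\le\gamma(t+R)$. Hence
\begin{equation}\label{eq:loc0}
t\le r_0+\frac{2\gamma}{\lambda_0},
\qquad\text{where } r_0=\min\left\{\sqrt{2\Delta/\lambda_0},\,R\right\}.
\end{equation}
Now let $1\le i\le j$ and $z\in Y_i$. Put $t=\norm{z-x^i}$ and $t'=\norm{z^{i-1}-x^i}$, so that $t'\le2\theta/\lambda_i$. Each of $F_i(z)-F_i(z^{i-1})$ and $F_{i-1}(z^{i-1})-F_{i-1}(z)$ is at most $\gamma\norm{z-z^{i-1}}\le\gamma(t+t')$. Their sum equals $\frac{\lambda_i}2(t^2-t'^2)$. Thus $t\le t'+4\gamma/\lambda_i$, and
\[
\norm{z-x^i}\le\frac{6\theta}{\lambda_i},\qquad
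\norm{z-z^{i-1}}\le\frac{8\theta}{\lambda_i}.
\]
We chain these estimates, using $\sum_{i'>i}1/\lambda_{i'}\le1/\lambda_i$ and \eqref{eq:loc0}. Every $z\in Y_j$ then satisfies
\begin{equation}\label{eq:loc}
\norm{z-x^i}\le\frac{14\theta}{\lambda_i}\quad(1\le i\le j),
\qquad
\norm{z-x^0}\le r_0+\frac{10\theta}{\lambda_0}\le\frac{12\Delta}\theta .
\end{equation}
The last inequality uses $\lambda_0\ge\theta^2/\Delta$.

\emph{The set $Z_k$ is nonempty.}
The function $F_j$ is coercive and $\Lambda$-smooth. It has a global minimizer, which lies in $Y_j$. By \eqref{eq:loc}, some $x\in\cX$ is within $\varrho=k\eta/(3\Lambda)$ of this minimizer. Then $F_j(x)-\min F_j\le\Lambda\varrho^2/2$ and $\norm{\nabla F_j(x)}\le\Lambda\varrho$.

For $\norm{x-y}\ge\varrho$, the first inequality bounds the ratio in \eqref{eq:slope} by $\Lambda\varrho/2$. For $\norm{x-y}<\varrho$, the second inequality and smoothness bound it by $3\Lambda\varrho/2$. So $\slope_{F_j}(x)\le k\eta/2$. By \eqref{eq:k}, the score of $x$ is at most $k$.

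\emph{The set $Z_{7k}$ has a small cover.}
Since $7k\eta+\zeta\le\gamma$, we have $Z_{7k}\subset Y_j$. By \eqref{eq:k}, the pieces of Definition~\ref{def:pieces} cover $\cX$, and there are at most $e^{\beta k}$ of them. Let $x,y\in Z_{7k}$ lie in the same piece, and put $t=\norm{x-y}$. Then
\[
2\gamma t\ge\lin{\nabla F_j(x)-\nabla F_j(y),x-y}
\ge(\lambda_j-\ell)t^2-\gamma t
\ge\frac{\lambda_j}2t^2-\gamma t .
\]
Hence $t\le6\gamma/\lambda_j$.

Lemma~\ref{le:center}(b) now applies with $w=6\gamma/\lambda_j$. Its distance bound equals $\theta/\lambda_j$, and $Z_{6k}\subset Y_j$. This proves \eqref{eq:ind}.

\medskip\noindent{\bf Step IV: the last proximal point.}
Let $J=2m$. By \eqref{eq:lambda}, \eqref{eq:ind} and \eqref{eq:loc},
\begin{align*}
\norm{\nabla f(x^{J+1})}
&\le L\norm{x^{J+1}-z^J}+\norm{\nabla F_J(z^J)}+\sum_{i=0}^J\lambda_i\norm{z^J-x^i}\\
&\le\lambda_0r_0+14(J+1)\theta .
\end{align*}
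Moreover, \eqref{eq:lambda} gives
\[
\lambda_0^2r_0^2=\min\{2\lambda_0\Delta,\lambda_0^2R^2\}
\le2\theta^2+16\min\{\ell\Delta,\ell^2R^2\}.
\]
Together with \eqref{eq:theta}, this shows that $x^{J+1}\in\cL$ meets the second bound in \eqref{eq:main}.

\medskip\noindent{\bf Step V: the gradient steps.}
Let $T^\star=N\epsilon\sqrt{L\Delta}/(\bs\sqrt d)$, which is at most $2^m$. If $T^\star<1$, then $x^0$ meets the first bound in \eqref{eq:main}. Otherwise consider the run with $T^\star/2<T\le T^\star$.

Write its update as $y^{t+1}=y^t-(\nabla f(y^t)+e^t)/L$. By smoothness,
\[
f(y^{t+1})\le f(y^t)-\frac{\norm{\nabla f(y^t)}^2}{2L}+\frac{\norm{e^t}^2}{2L}.
\]
Sum over $t$. Then apply \eqref{eq:eta}, and apply (F4) in dimension $Td$. Except with probability $e^{-\kappa}$,
\[
\min_{t<T}\norm{\nabla f(y^t)}^2
\le\frac{2L\Delta}T+2\zeta^2+\frac{32\eta^2\kappa}{\epsilon_0^2}\left(\sqrt{Td}+\sqrt{2\kappa}\right)^2
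=\tO\left(\frac{\bs\sqrt{L\Delta d}}{N\epsilon}\right).
\]

\medskip\noindent{\bf Step VI: the selection.}
We have $\ln|\cL|=\cO(m)$. By \eqref{eq:em} and \eqref{eq:eta}, except with probability $e^{-\kappa}$,
\[
\norm{\nabla f(\hat x)}\le\min_{x\in\cL}\norm{\nabla f(x)}+\tO\left(\frac{\bs}{N\epsilon}\right).
\]
The square of the last term is absorbed by both bounds in \eqref{eq:main}, because $N\epsilon\ge\bs/\sqrt{L\Delta}$ and $H\ge1$. The failure probabilities add up to at most $(m+3)e^{-\kappa}+(2m+1)\delta_0\le\delta$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:dp}}\label{app:dp}
Assume $N\ge4b+8$, since otherwise the output is constant. Fix neighbors $\cD$ and $\cD'$. By Lemma~\ref{le:filter}(a) and (F2), line~\ref{line:S} is $((m+1)\epsilon_0,0)$-DP.

Call an outcome of that line \emph{bad} if it selects a threshold $c$ for which $S(c)<N-2b$ on $\cD$. When the input is $\cD$, a bad outcome has probability at most $(m+1)e^{-\kappa}\le\delta/2$.

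Fix an outcome that is not bad. If it selects no threshold, the output is $x^0$ on both datasets. Otherwise $S(c)\ge N-2b-4\ge N/2$ on both. By Lemma~\ref{le:filter}(b), the two functions $\tilde f$ then differ by an $\eta$-Lipschitz function. Given the earlier outputs, the regularizers are the same on both datasets. So the scores passed to \Center{} differ by at most $1$. The gradients, and the scores in the final selection, differ by at most $\eta$.

It follows that each remaining step satisfies the $(\epsilon_0,\delta_0)$ inequality for this pair of datasets. For a call to \Center{} this is Lemma~\ref{le:center}(a). For a run of gradient descent it is (F3) with $\rho=\epsilon_0^2/(32\kappa)$. For the final selection it is the guarantee in Section~\ref{sec:em}.

There are at most $4(m+1)^3+(m+1)+1\le P-(m+1)$ such steps. Compose them by (F1), and integrate over the outcomes of line~\ref{line:S}. For the whole algorithm $\cM$ and every event $E$, we obtain
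\[
\Pr[\cM(\cD)\in E]\le e^{P\epsilon_0}\Pr[\cM(\cD')\in E]+P\delta_0+\frac\delta2
=e^\epsilon\Pr[\cM(\cD')\in E]+\delta .
\]
\hfill$\blacksquare$

\subsection{Additional lemmas}\label{app:lemmas}
\subsubsection{Proof of Lemma~\ref{le:filter}}
(a) Replacing one sample changes $n_i$ by at most one for each of the other $N-1$ samples. So each of their weights changes by at most $3/N$. All weights lie in $[0,1]$. Hence $S(c)$ changes by at most $4$.

(b) Regard the two weight vectors $\omega,\omega'$ as vectors on the union of the two datasets, which has $N+1$ samples. Then $\norm{\omega-\omega'}_1\le5$. The normalized weight vectors differ in $\ell_1$ by at most $2\cdot5/(N/2)$. So their total variation distance is at most $10/N$.

A sample with positive weight in either dataset has more than $2N/3-1$ friends among the $N-1$ shared samples. Since $N\ge3$, any two such samples have a common friend. The difference of their losses is therefore $4c$-Lipschitz. One function $\tilde f_c$ is obtained from the other by moving weight at most $10/N$ among these losses. This proves (b).

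(c) If $c\ge\sigma$, all pairs are friends and all weights equal one. For the second claim, $\sum_i(f_i-f)=0$ gives
\[
\tilde f_c-f=\frac1{S(c)}\sum_i(\omega_i-1)(f_i-f).
\]
Each $f_i-f$ is $\sigma$-Lipschitz, and $\sum_i|\omega_i-1|=N-S(c)$. \hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{le:center}}
Note that $h\ge2\kappa$. Suppose that $Z_{6k}\neq\emptyset$. The map $\pi\mapsto\int W_\pi$ is continuous on the simplex, so a maximizer $\pi$ exists. Write $W=W_\pi$, $M=\int W$ and $\mu=W/M$. The function $W$ is positive everywhere. It does not depend on the choice of maximizer, because $t\mapsto t^{1/q}$ is strictly concave. Primes denote the same objects for the score $s'$.

\medskip\noindent{\bf Step I: the optimality condition.}
We claim that
\begin{equation}\label{eq:kkt}
\int(a_xp_x)^q\,W^{1-q}\le M\qquad\text{for every }x\in\cX .
\end{equation}
This is the weighted form of the usual characterization of the R\'enyi center \citep{vanerven2014,nakiboglu2019}.

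To prove it, let $\pi_t=(1-t)\pi+t\mathbf 1_x$. At each point of $\R^d$, the map $t\mapsto W_{\pi_t}$ is concave. So, as $t\downarrow0$, the quotient $(W_{\pi_t}-W)/t$ increases to $\frac1q\big((a_xp_x)^qW^{1-q}-W\big)$. Each quotient is integrable, and its integral is at most zero by the optimality of $\pi$. Monotone convergence gives \eqref{eq:kkt}.

\medskip\noindent{\bf Step II: the mass of a clustered family.}
Let $Z\subset\cX$ be nonempty and covered by at most $e^h$ sets of diameter at most $w$. We claim that, for every probability vector $\tau$ on $\cX$ and every event $E$,
\begin{equation}\label{eq:mass}
\int_E\Big(\sum_{x\in Z}\tau_xp_x^q\Big)^{1/q}
\le e^{3h/2}\max_{x\in Z}\Big(\int_Ep_x\Big)^{1/2}.
\end{equation}
Partition $Z$ into at most $e^h$ nonempty cells of diameter at most $w$. Fix a cell $Q$ and a point $z\in Q$. For $x\in Q$, completing the square gives
\[
\int p_x^q\,p_z^{1-q}=\exp\left(\frac{q(q-1)\norm{x-z}^2}{2\nu^2}\right)\le e^{qh/2}.
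\]
By H\"older's inequality and $q\ge2$,
\[
\int_E\Big(\sum_{x\in Q}\tau_xp_x^q\Big)^{1/q}
\le\Big(\sum_{x\in Q}\tau_x\int p_x^q\,p_z^{1-q}\Big)^{1/q}\Big(\int_Ep_z\Big)^{1-1/q}
\le e^{h/2}\Big(\int_Ep_z\Big)^{1/2}.
\]
The function $t\mapsto t^{1/q}$ is subadditive, so summing over the cells proves \eqref{eq:mass}.

\medskip\noindent{\bf Step III: proof of (a).}
We have $Z_t\subset Z'_{t+1}$ and $Z'_t\subset Z_{t+1}$ for all $t$. Hence $|u-u'|\le1$. By (F2), the probability of each outcome of the noisy test changes by a factor of at most $e^\beta$.

If $u\le0$, the test is passed under $s$ with pr
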